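\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\cl}{cl}

\title{Every Conventional Index Coding Rate Arises, up to an Integer, from a Binary Representable Discrete Polymatroid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Thomas and Rajan associate with every matroid and discrete polymatroid a generalized index coding problem in which some receivers know only a sum of messages. For a binary matroid this problem has a perfect binary scalar linear solution. We show that for binary representable discrete polymatroids its optimal rate is as general as that of conventional index coding. From any conventional index coding problem we construct such a polymatroid, with all elements of rank two, whose problem has the same optimal rate up to an explicit integer. The same integer works over every finite field, for vector linear codes and for arbitrary codes. By a recent theorem of Chen, it is then undecidable whether linear codes attain the optimal rate of these problems. A second construction, which uses elements of larger rank and applies when every receiver has some side information, preserves the number of saved transmissions to any given accuracy. Finally, we give polymatroids of the first kind for which non-linear codes save arbitrarily many transmissions, while linear codes over any finite field save at most $1+\epsilon$. The constant $1$ is best possible. The constructions are effective but not of polynomial size.
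\end{abstract}

\section{Introduction}

A source that broadcasts to several receivers can shorten its transmission by using what the receivers already know. This is the index coding problem of Birk and Kol \cite{BK}, studied further by Bar-Yossef \textit{et al.} \cite{BBJK}. In a conventional problem, each receiver knows some messages, called its \textit{Has-set}, and demands another. In a generalized problem, a Has-set may consist of linear combinations of messages \cite{DSS}.

El Rouayheb \textit{et al.} \cite{ESG} constructed a conventional problem from a matroid, and Muralidharan and Rajan \cite{MR} extended the construction to discrete polymatroids. Thomas and Rajan \cite{TR} modified both, so that a receiver attached to a circuit knows only the sum of the other messages of that circuit. Their problems $\I_M$ and $\I_\D$ have $m+k$ messages, where $k$ is the rank. Every code has rate at least $m$, and a code of rate $m$ is called perfect. They proved that $\I_M$ has a perfect binary scalar linear code if and only if the matroid $M$ is binary. For a discrete polymatroid $\D$ they proved that such a code forces binary representability, and they gave an example in which the converse fails.

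These results leave the optimal rate open when there is no perfect code. Since the sums make perfect codes so rigid, one may hope that the optimal rate also has a finite description, or is attained by linear codes. For conventional problems both hopes fail. Non-linear codes can beat all vector linear codes \cite{ESG,SSA}, even by a polynomial factor \cite{BKL}. Network coding reduces to index coding \cite{EEL}, and Chen \cite{Chen} has shown that comparing the optimal rate with an integer is undecidable. Those results use uncoded side information and do not cover the problems of \cite{TR}, in which every circuit creates receivers that know a single sum.

In this work we reduce conventional index coding to the problems of \cite{TR}. As in \cite{CASL}, we also consider the \textit{saving}, which is the number of messages minus the rate. Our contributions are the following.

\begin{itemize}
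\item From every conventional problem $\J$ we construct an integer $c$ and a binary representable discrete polymatroid $\D$ with all elements of rank two. Over every finite field, the optimal rate of $\I_\D$ is that of $\J$ plus $c$, and the same holds for the optimal linear rate (Theorem \ref{thm:exact}). With \cite{Chen}, this makes the optimality of linear codes for $\I_\D$ undecidable (Corollary \ref{cor:und}).
\item If the Has-sets of $\J$ are non-empty and elements of larger rank are allowed, then the savings of $\I_\D$ can be made to agree with those of $\J$ to within any $\epsilon>0$ (Theorem \ref{thm:approx}).
\item There are binary representable discrete polymatroids, with all elements of rank two, for which the non-linear saving is arbitrarily large and the linear saving over every finite field is at most $1+\epsilon$ (Theorem \ref{thm:gap}). The linear saving of such a polymatroid is never below $1$.
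\end{itemize}

Each of these problems is also of the form $\I_M$. In Theorems \ref{thm:exact} and \ref{thm:gap}, the rank function of $M$ differs by at most one from that of a binary matroid. So the rate formula that \cite{TR} gives for binary matroids cannot be extended to a decidable criterion even for their nearest neighbours.

The paper is arranged as follows. Section \ref{sec:gic} reviews generalized index coding, and Section \ref{sec:mat} reviews the construction of \cite{TR} and introduces free lifts. Section \ref{sec:lift} studies the saving of a free lift. In Section \ref{sec:bin} we build binary matroids from a conventional problem, and in Section \ref{sec:red} we use them to prove the two reductions. Section \ref{sec:gap} separates linear from non-linear codes, and Section \ref{sec:con} concludes.

\textit{Notations:} We write $[s]=\{1,\dots,s\}$, and $A+e$ and $A-e$ for $A\cup\{e\}$ and $A\setminus\{e\}$. Braces around singletons are often omitted. For a tuple $w$, its restriction to the coordinates in $A$ is $w_A$, and likewise for a set of tuples. Entropies are taken to base $q$.

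\section{Generalized Index Coding}
\label{sec:gic}

\subsection{Rates and Savings}

In this paper a problem $\I$ has a finite set $Z$ of messages. Each receiver demands one message, and its Has-set consists of sums of other messages with all coefficients equal to one. Such a problem is defined over every finite field. It is \textit{conventional} if each sum has one term.

A code of dimension $n$ and length $l$ over $\F_q$ is a map $(\F_q^n)^Z\to\F_q^l$ such that each receiver can compute its demand from the value of the map and its Has-set. Let $\beta_q(\I)$ be the infimum of $l/n$ over all codes, and $\lambda_q(\I)$ the infimum over linear codes.

\begin{definition}
A \textit{regime} is a field $\F_q$ together with a choice of either all codes or linear codes. The \textit{saving} $\sigma(\I)$ is $|Z|-\beta_q(\I)$ in the first case and $|Z|-\lambda_q(\I)$ in the second.
\end{definition}

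Unless a regime is named, our statements hold in every regime. None of the matroids that we construct depends on the regime.

A non-empty set $S\subseteq(\F_q^n)^Z$ is \textit{consistent} if, on $S$, the Has-set of each receiver determines its demand. In a linear regime we also require $S$ to be a subspace. The next lemma is the known duality between index codes and storage codes \cite{AHLSW,Maz}.

\begin{lemma}\label{lem:cons}
The saving $\sigma(\I)$ is the supremum of $\frac1n\log_q|S|$ over all $n$ and all consistent sets $S$.
\end{lemma}
\begin{proof}
A largest fibre of a code, or the kernel of a linear code, is consistent and has at least $q^{n|Z|-l}$ points.

Conversely, let $S$ be consistent. In a linear regime the source sends the coset of $S$ that contains the message vector. Otherwise consider $S^a$ in dimension $an$, and note that its translates are consistent. With positive probability, $1+\lceil (q^{n|Z|}/|S|)^a\ln q^{an|Z|}\rceil$ random translates cover the whole space. Naming a translate that contains the message vector takes $a(n|Z|-\log_q|S|)+O(\log a)$ symbols. Now let $a\to\infty$.
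\end{proof}

\subsection{Entropy Functions}

For a finite set $V$, let $\Gamma(V)$ be the set of finite non-negative combinations of functions $A\mapsto H(\xi_A)$, where $(\xi_v)_{v\in V}$ are random variables with finite ranges. In a linear regime we allow only tuples that are uniform on a subspace of a product of $\F_q$-vector spaces. Every $h\in\Gamma(V)$ is monotone and submodular. Put $h(A|B)=h(A\cup B)-h(B)$. We use the following facts freely.
\begin{itemize}
\item The function $h(\cdot|B)$ lies in $\Gamma(V)$. Indeed, conditional entropy is an average over the values of $\xi_B$, and in the linear case each conditional law is uniform on a coset.
\item For sets $A_u\subseteq V$, $u\in U$, the function $K\mapsto h(\bigcup_{u\in K}A_u)$ lies in $\Gamma(U)$.
\item The function $\chi_B$, which is $1$ on sets that meet $B$ and $0$ on other sets, lies in $\Gamma(V)$.
\end{itemize}

A function $h\in\Gamma(Z)$ \textit{obeys} $\I$ if $h(z|K)=0$ for every receiver, where $z$ is the demand and $K$ is the set of messages occurring in the Has-set. A \textit{support} of $\I$ is a singleton, or the set of terms of a sum in a Has-set. The next proof combines type classes, as in \cite{CY}, with random binning.

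\begin{lemma}\label{lem:hash}
If $h$ obeys $\I$ and $h(T)\le1$ for every support $T$, then $\sigma(\I)\ge h(Z)$.
\end{lemma}
\begin{proof}
Write $h=\sum_i c_ih_i$, where $c_i>0$ and $h_i$ is the entropy function of a distribution. Each $h_i$ obeys $\I$. Let $a\to\infty$. For each $i$ take all sequences of length $\lfloor c_ia\rfloor$ of one type, chosen to converge to the $i$th distribution and to vanish wherever that distribution does. In a linear regime take instead the $\lfloor c_ia\rfloor$th power of the $i$th subspace. The product over $i$ is a set $\Omega$ of tuples $(w_z)_{z\in Z}$ with $\log_q|\Omega_A|=ah(A)+o(a)$ for all $A$. On $\Omega$, the coordinates occurring in a Has-set determine the demanded coordinate.

Choose $n=a+o(a)$ such that $\sum_T|\Omega_T|\le q^n/2$, the sum being over supports. Choose independent uniformly random maps $\phi_z:\Omega_z\to\F_q^n$, which are linear in a linear regime. Call $w\in\Omega$ good if, for every support $T$, no element of $\Omega_T$ other than $w_T$ gives the same value of $\sum_{z\in T}\phi_z(w_z)$. Two distinct elements collide with probability $q^{-n}$. Hence for some choice of the maps at least half of $\Omega$ is good. In a linear regime, if one point is good then all points are.

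The map $w\mapsto(\phi_z(w_z))_z$ is injective on good points, because singletons are supports. If the images of two good points have the same Has-set values for a receiver, then the points agree on all coordinates occurring in that Has-set, and hence on the demand. So the images of the good points form a consistent set, and Lemma \ref{lem:cons} applies.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\J$ be a conventional problem with messages $[s]$. Then $\sigma(\J)$ is the supremum of $f([s])$ over all $f$ that obey $\J$ and satisfy $f(j)\le1$ for all $j$. In particular, every $f$ that obeys $\J$ satisfies $f([s])\le\sigma(\J)\max_j f(j)$. If $s\ge1$ and all Has-sets are non-empty, then $1\le\sigma(\J)\le s$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:hash} gives one inequality. For the other, apply Lemma \ref{lem:cons} and take $1/n$ times the entropy function of a uniform point of a consistent set. The second claim follows by scaling. The last follows from $f=\chi_{[s]}$ and subadditivity.
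\end{proof}

\section{Matroids and Discrete Polymatroids}
\label{sec:mat}

\subsection{The Problems of Thomas and Rajan}

Our matroid terminology follows \cite{Ox}. The nullity of a set is its size minus its rank. The direct sum of $g$ copies of $N$ is $N^{\oplus g}$, and $U_{a,a}$ is the matroid consisting of $a$ coloops.

\begin{definition}[\cite{TR}]\label{def:tr}
Let $M$ be a matroid of rank $k$ on a set $Y$ of $m$ messages, and let $X=\{x_1,\dots,x_k\}$. The problem $\I_M$ has messages $X\cup Y$ and the following receivers.
\begin{itemize}
\item $R_1$: $(x_i,B)$, for each basis $B$ and each $i\in[k]$.
\item $R_2$: $(y,\sum_{y'\in C-y}y')$, for each circuit $C$ and each $y\in C$.
\item $R_3$: $(y,X)$, for each $y\in Y$.
\end{itemize}
\end{definition}

A discrete polymatroid $\D$ with rank function $\rho$ is the set of non-negative integer vectors $u$ with $\sum_{i\in A}u_i\le\rho(A)$ for all $A$. It is \textit{binary representable} if there are subspaces $V_i$ of an $\F_2$-vector space with $\rho(A)=\dim\sum_{i\in A}V_i$.

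To form $\I_\D$, take disjoint sets $\zeta_i$ of $\rho(i)$ messages, with union $Y$. The \textit{count vector} of $A\subseteq Y$ is $(|A\cap\zeta_i|)_i$. The sets whose count vectors lie in $\D$ are the independent sets of a matroid $M$, known as the \textit{natural matroid} of $\D$ (see \cite{BCF}). Its bases and circuits are the sets whose count vectors are, respectively, the basis vectors and the minimal excluded vectors of $\D$. These are exactly the sets from which \cite{TR} forms the receivers of $\I_\D$. Thus $\I_\D=\I_M$.

Let $\I_M'$ be the problem with messages $Y$ and receivers $R_2$. On a consistent set for $\I'_M$, the messages in any $A\subseteq Y$ determine those in the closure $\cl_M(A)$.

\begin{lemma}\label{lem:R2}
We have $\sigma(\I_M)=\sigma(\I_M')$. If $M$ is non-empty and loopless, then $1\le\sigma(\I_M)\le k$.
\end{lemma}
\begin{proof}
Because of $R_1$, a consistent set for $\I_M$ projects injectively onto a consistent set for $\I'_M$. Conversely, a consistent set for $\I'_M$ extends to one for $\I_M$ by setting $x_1,\dots,x_k$ equal to the messages of a fixed basis. Such a set has at most $q^{nk}$ points. The lower bound is Lemma \ref{lem:hash}, applied to $\I'_M$ with $h=\chi_Y$.
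\end{proof}

\subsection{Free Lifts}

Let $N$ be a loopless matroid on a set $E\ne\emptyset$, with rank function $r_N$, and let $g\ge1$. We write $\pi$ for the projection of a product $E\times[a]$ onto $E$.

\begin{definition}
The discrete polymatroid $\D_g(N)$ has ground set $E\times[2]$ and rank function
\[
\rho(A)=r_N(\pi(A))+g\qquad(A\neq\emptyset).
\]
We write $\I_g(N)$ for $\I_{\D_g(N)}$.
\end{definition}

Every element of $\D_g(N)$ has rank $g+1$. If binary vectors $v_e$ represent $N$, then the subspaces $\langle v_e\rangle\oplus\F_2^g$, each taken twice, represent $\D_g(N)$.

Here $Y$ can be identified with $E\times[2g+2]$. Let $\tilde N$ be the matroid on $Y$ with rank function $r_N\circ\pi$. It is obtained from $N$ by adding parallel elements. The count vector of $A\subseteq Y$ lies in $\D_g(N)$ if and only if $A$ has nullity at most $g$ in $\tilde N$. To see this, test the count vector on its own support for one direction, and use the monotonicity of nullity for the other. Hence the natural matroid $M$ is the $g$-fold \textit{free lift}, or elongation, of $\tilde N$:
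\begin{equation}\label{eq:rank}
r_M(A)=\min\{|A|,\ r_N(\pi(A))+g\}.
\end{equation}
The circuits of $M$ are the sets of nullity $g+1$ in $\tilde N$ that are unions of circuits of $\tilde N$. Each is a union of $g+1$ circuits of $\tilde N$, namely the fundamental circuits with respect to a maximal $\tilde N$-independent subset.

If $N$ is binary, then $M$ is representable over a large field of characteristic two, by adding $g$ generic rows to a matrix for $\tilde N$. The uncoded problem of $M$ therefore has a perfect linear code \cite{ESG}. So everything proved below is caused by the sums in $R_2$.

\section{Generalized Index Coding from Free Lifts}
\label{sec:lift}

In this section we relate the saving of $\I_g(N)$ to a parameter of $N$ whose definition involves no sums.

A function $h\in\Gamma(E)$ \textit{obeys} $N$ if $h(e|C-e)=0$ for every circuit $C$ and every $e\in C$. Equivalently, $h(\cl_N(A))=h(A)$ for all $A$. This property is preserved by conditioning. A \textit{test} of $N$ is a circuit or a singleton. We call $h$ \textit{feasible} for $N$ if it obeys $N$ and is at most $1$ on all tests.

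\begin{definition}
Let $\theta(N)$ be the supremum of $h(E)$ over all $h$ that are feasible for $N$.
\end{definition}

We have $1\le\theta(N)\le|E|$. By scaling, every $h$ that obeys $N$ has a test $T$ with
\begin{equation}\label{eq:theta}
h(E)\le\theta(N)\,h(T).
\end{equation}
The parameter $\theta$ is additive over direct sums. Indeed, feasible functions for the summands can be added, and a feasible function for the sum restricts to each summand.

\begin{lemma}\label{lem:peel}
Let $M$ be the natural matroid of $\D_g(N)$.
\begin{enumerate}
\item[(a)] $\sigma(\I_g(N))\ge\theta(N)/(g+1)$.
\item[(b)] Let $y$ be uniform on a consistent set for $\I'_M$ in dimension $n$, and put $h(A)=\frac1nH(y_{\pi^{-1}(A)})$. Then $h$ obeys $N$. If $T$ is a union of $g$ tests from distinct direct summands of $N$, then $h(T)\le1$. If $e$ lies in yet another summand, then $h(T+e)\le1$.
\end{enumerate}
\end{lemma}
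\begin{proof}
(a) Let $h$ be feasible for $N$. Then $h\circ\pi$ obeys $\tilde N$, and each circuit of $\tilde N$ projects onto a test. Every circuit of $M$ is a union of $g+1$ circuits of $\tilde N$. So $(h\circ\pi)/(g+1)$ satisfies the hypotheses of Lemma \ref{lem:hash} for $\I'_M$.

(b) By \eqref{eq:rank}, $\pi^{-1}(A)$ has rank $r_N(A)+g$ in $M$ whenever $A\neq\emptyset$. Hence $\pi^{-1}(A)$ spans $\pi^{-1}(\cl_N(A))$, and $h$ obeys $N$. Also, any $g+1$ elements of a fibre of $\pi$ span that fibre.

Lift each of the $g$ tests to a circuit of $\tilde N$, using one element over each point of a circuit and two elements over a singleton. The union $I$ of these lifts has nullity $g$ in $\tilde N$. Put $\Sigma=\sum_{v\in I}y_v$. Every $v\in\pi^{-1}(T)\setminus I$ is parallel in $\tilde N$ to an element of $I$, so $I+v$ is a circuit of $M$. Thus $\Sigma$ determines $y_v$. Each fibre over $T$ contains at least $2g\ge g+1$ such elements, so $\Sigma$ determines all of $y_{\pi^{-1}(T)}$. Since $H(\Sigma)\le n$, we get $h(T)\le1$.

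Finally fix $v_0\in\pi^{-1}(e)$. For every other $v\in\pi^{-1}(e)$, the set $I+v_0+v$ is a circuit of $M$, so $\Sigma+y_{v_0}$ determines $y_v$. These elements span their fibre. Hence $\Sigma+y_{v_0}$ determines $y_{v_0}$, then $\Sigma$, and then $y_{\pi^{-1}(T)}$. Therefore $h(T+e)\le1$.
\end{proof}

\begin{theorem}\label{thm:lift}
Let $N$ be a non-empty loopless matroid.
\begin{enumerate}
\item[(a)] For every $g\ge1$,
\[
\tfrac{g}{g+1}\,\theta(N)\le\sigma(\I_g(N^{\oplus g}))\le\theta(N).
\]
\item[(b)] For every integer $a\ge\theta(N)$,
\[
\sigma(\I_1(N\oplus U_{a,a}))=\tfrac12\big(a+\theta(N)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Both lower bounds follow from Lemma \ref{lem:peel}(a) and additivity. For the upper bounds, let $h$ be as in Lemma \ref{lem:peel}(b) and write $\theta=\theta(N)$. By Lemmas \ref{lem:cons} and \ref{lem:R2}, it suffices to bound the value of $h$ on the whole ground set.

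(a) Let $E_1,\dots,E_g$ be the copies of $E$, and let $E_{<i}$ be the union of those before $E_i$. By \eqref{eq:theta} there are tests $T_i\subseteq E_i$ with $h(E_i|E_{<i})\le\theta h(T_i|E_{<i})$. Summing over $i$ and using submodularity gives
\[
h(E_1\cup\dots\cup E_g)\le\theta\,h(T_1\cup\dots\cup T_g)\le\theta .
\]

(b) Let $u_1,\dots,u_a$ be the added coloops, numbered so that $\alpha=h(u_1)$ is largest. Lemma \ref{lem:peel}(b) gives $h(T|u_1)\le1-\alpha$ for each test $T$ of $N$, and also for $T=\{u_i\}$ with $i\ge2$. By \eqref{eq:theta}, the value of $h$ on the ground set is at most
\[
\alpha+(a-1)\min\{\alpha,1-\alpha\}+\theta(1-\alpha).
\]
This function has slope $a-\theta\ge0$ for $\alpha<\frac12$ and slope $2-a-\theta\le0$ for $\alpha>\frac12$. Its maximum is therefore $(a+\theta)/2$.
\end{proof}

\begin{example}
Let $N$ be a circuit with $k\ge2$ elements. Then $\theta(N)=1$, and $\D_1(N)$ is binary representable of rank $k$. By Theorem \ref{thm:lift}(a) and Lemma \ref{lem:R2}, its problem has optimal rate $m+k-1$. This is the largest distance from the perfect rate $m$ that Lemma \ref{lem:R2} allows.
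\end{example}

\begin{example}
Take $N=U_{1,1}$ and $a=2$ in Theorem \ref{thm:lift}(b). The natural matroid consists of three four-point lines through a common point that is not in the matroid, with $m=12$ and $k=4$. The saving is $3/2$, so the optimal rate is $29/2$ in every regime.
\end{example}

\section{Binary Matroids from Index Coding}
\label{sec:bin}

Fix a conventional problem $\J$ with messages $[s]$, $s\ge1$, in which every receiver $(j,K)$ has $K\ne\emptyset$. We first represent each message by a circuit of a binary matroid. We then give a way of enlarging the matroid, which will be used to stop the other circuits from affecting $\theta$.

\subsection{One Circuit for Each Message}

Call $F\subseteq[s]$ \textit{closed} if $K\subseteq F$ implies $j\in F$ for every receiver $(j,K)$. The empty set is closed. Let $\cl_\J(K)$ be the least closed set containing $K$. If $f$ obeys $\J$, then $f(\cl_\J(K))=f(K)$.

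Let $U$ be the set of pairs $(F,i)$ with $F$ closed and $i\in[2]$. Put $U_j=\{(F,i)\in U:j\notin F\}$, which is non-empty and has even size. Let $C_j$ consist of the following $|U_j|+1$ vectors of $\F_2^U$: the indicator of $U_j$, and the indicators of $U_j-u$ for $u\in U_j$. Let $N_0$ be the binary matroid on the disjoint union $E_0$ of $C_1,\dots,C_s$. Write $C_K=\bigcup_{j\in K}C_j$.

\begin{lemma}\label{lem:N0}
Each $C_j$ is a circuit of $N_0$ with at least three elements. For $e\in C_j$ and $K\subseteq[s]$, we have $e\in\cl_{N_0}(C_K)$ if and only if $j\in\cl_\J(K)$.
\end{lemma}
\begin{proof}
The vectors of $C_j$ span $\F_2^{U_j}$, so they satisfy exactly one non-trivial relation. Their sum is zero because $|U_j|$ is even. Hence $C_j$ is a circuit.

The span of $C_K$ is the coordinate subspace on the pairs $(F,i)$ with $K\not\subseteq F$. If $j\in\cl_\J(K)$, then these pairs include $U_j$. Otherwise let $F=\cl_\J(K)$. Both $(F,1)$ and $(F,2)$ lie in $U_j$, so $e$ is non-zero on at least one of them. Every vector of $C_K$ vanishes on both.
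\end{proof}

\subsection{Coextension and Substitution}

The \textit{cycles} of a binary matroid are the disjoint unions of its circuits. They form an $\F_2$-vector space under symmetric difference, and the circuits are the minimal non-empty cycles.

Let $N_1$ be $N_0$, possibly with some loops added. Let $P'$ be a family of non-zero linear functionals on its cycle space. Define $N_1^{P'}$ to be the binary matroid on $E(N_1)\sqcup P'$ whose cycles are the sets
\[
\widehat W=W\cup\{p\in P':p(W)=1\},
\]
where $W$ is a cycle of $N_1$. If $W$ is a circuit, then so is $\widehat W$. We use only two cases. Either $P'=P$, or $P'=P+b$, where $b$ is one further functional with $b(C_j)=1$ for all $j$.

A \textit{rooted matroid} $G$ is a loopless binary matroid with at least three elements and a chosen element, the root, which is not a coloop. A \textit{path} of $G$ is a circuit through the root, with the root removed. To \textit{substitute} $G$ into $N_1^{P'}$, take the $2$-sum at every $p\in P$ with a separate copy of $G$, along its root. Let $Q_p$ be the set of non-root elements of that copy, and put $Q=\bigcup_{p\in P}Q_p$. The result is a binary matroid $N$ with two kinds of circuits \cite[Sec.~7.1]{Ox}:
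\begin{itemize}
\item the circuits of a copy of $G$ that lie in $Q_p$;
\item the sets obtained from a circuit $\widehat W$ of $N_1^{P'}$ by replacing each $p\in\widehat W\cap P$ with a path in $Q_p$.
\end{itemize}

\begin{lemma}\label{lem:sub}
The matroid $N$ has the following properties.
\begin{enumerate}
\item[(a)] If $f$ obeys $\J$, then $f^*(A)=f(\{j:A\cap C_j\ne\emptyset\})$ obeys $N$.
\item[(b)] If $\gamma$ obeys $G$ and vanishes on the root, then $\gamma_p(A)=\gamma(A\cap Q_p)$ obeys $N$.
\item[(c)] If $h$ obeys the restriction of $N$ to $E_0\cup Q$, then $h(E_0|Q)\le\sigma(\J)\,h(C_j|Q)$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $C$ be a circuit of $N$ and let $e\in C$. If $e\notin E_0$, then $f^*(e)=0$. Suppose that $e\in C_j$, and let $K$ be the set of $i$ for which $C-e$ meets $C_i$. Since $C\cap E_0$ is a cycle of $N_0$, we have $e\in\cl_{N_0}(C_K)$. Lemma \ref{lem:N0} gives $j\in\cl_\J(K)$, so $f^*(e|C-e)=0$.

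(b) A circuit of $N$ meets $Q_p$ in the empty set, a circuit of $G$, or a path. In the last case, adding the root does not change any value of $\gamma$.

(c) Let $(j,K)$ be a receiver and let $e\in C_j$. By Lemma \ref{lem:N0}, $N_0$ has a cycle $W$ with $e\in W\subseteq C_K+e$. If $b$ is present and $b(W)=1$, replace $W$ by $W\triangle C_i$ for some $i\in K$. Now $\widehat W\subseteq (C_K\cup P)+e$, and $\widehat W$ contains a circuit through $e$. So $e\in\cl_N(C_K\cup Q)$. It follows that $K\mapsto h(C_K|Q)$ obeys $\J$, and Lemma \ref{lem:conv} applies.
\end{proof}

Order $P$ arbitrarily and put $h_p=h(\cdot\,|\bigcup_{p'<p}Q_{p'})$. The chain rule gives $h(Q)=\sum_ph_p(Q_p)$. Together with submodularity it also gives, for all $A_p\subseteq Q_p$ and all $T$,
\begin{equation}\label{eq:chain}
h\Big(T\cup\bigcup_{p\in P}A_p\Big)\ge h(T|Q)+\sum_{p\in P}h_p(A_p).
\end{equation}

\section{Discrete Polymatroids from Index Coding}
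\label{sec:red}

We now prove the two reductions. In both, $P$ consists of entire affine spaces of functionals. Each $\widehat C_j$ then contains all or most of $P$, while a circuit outside a prescribed span contains only half of $P$. The unused half leaves room for such a circuit to carry all the messages of $\J$.

\subsection{Preserving the Rate up to an Integer}

\begin{lemma}\label{lem:exact}
Let $\J$ be as in Section \ref{sec:bin}, and let $t=2s+3$. One can construct a loopless binary matroid $N$ such that, in every regime,
\[
\theta(N)=\frac{st^2+\sigma(\J)}{t-1}.
\]
\end{lemma}
\begin{proof}
Obtain $N_1$ from $N_0$ by adding loops $o_1,\dots,o_t$. The cycles $C_1,\dots,C_s,\{o_1\},\dots,\{o_t\}$ are disjoint, and hence linearly independent. Let $\mathcal W$ be their span. For $i\in[t]$, let the \textit{class} $P_i$ consist of all functionals $p$ such that, for all $i'$ and $j$,
\[
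p(\{o_{i'}\})=1\iff i'\ne i,\qquad p(C_j)=1\iff i\ge3 .
\]
The classes are distinct cosets of the annihilator of $\mathcal W$, so they have a common size $\nu$. Put $P'=P=\bigcup_iP_i$.

Let $G$ be the cycle matroid of the graph consisting of a root edge and $st$ internally disjoint paths of length two between its ends. Obtain $N$ by substituting $G$ into $N_1^P$. It is loopless.

\textit{Lower bound.} Let $f$ obey $\J$, with $f(j)\le1$ for all $j$. Let $\gamma=\sum_\Pi\chi_\Pi$, summed over the $st$ paths $\Pi$ of $G$. Then $\gamma$ obeys $G$. It is $0$ on the root, $1$ on each path, and $2$ on each circuit avoiding the root. By Lemma \ref{lem:sub},
\[
h=f^*+\frac1\nu\sum_{p\in P}\gamma_p
\]
obeys $N$. Its value on the ground set is $f([s])+st^2$.

We claim that $h\le t-1$ on all tests. This is clear for singletons and for circuits inside a set $Q_p$. On a circuit arising from a circuit $\widehat W$, the value of $h$ is $f^*(W)+|\widehat W\cap P|/\nu$.

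If $W\notin\mathcal W$, then $\widehat W$ contains exactly half of each class. The value is at most $s+t/2\le t-1$.

If $W\in\mathcal W$, then $\widehat W\cap P$ is a union of classes. Each $\widehat{\{o_i\}}$ contains $t-1$ classes, which is even, and each $\widehat C_j$ contains $t-2$, which is odd. So the number of classes in $\widehat W$ has the same parity as the number of sets $C_j$ in $W$. There are three cases.
\begin{itemize}
\item $W$ contains no $C_j$. Then $f^*(W)=0$, and $\widehat W$ contains at most $t-1$ classes.
\item $W$ contains exactly one $C_j$. Then $f^*(W)\le1$. The circuit $\widehat W$ cannot contain all the classes, since it would then properly contain $\widehat C_j$. By parity it contains at most $t-2$.
\item $W$ contains $C_j$ and $C_{j'}$ with $j\ne j'$. Every $p\in P$ vanishes on $C_j\cup C_{j'}$, so this set is a cycle of $N_1^P$. It must equal the circuit $\widehat W$, and the value is at most $2$.
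\end{itemize}
This proves the claim. So $h/(t-1)$ is feasible, and Lemma \ref{lem:conv} gives the lower bound.

\textit{Upper bound.} Let $h$ be feasible for $N$, and write $\sigma=\sigma(\J)$. In each $Q_p$ choose a path $\Pi_p$ that maximizes $h_p$. Put $\alpha_i=\sum_{p\in P_i}h_p(\Pi_p)$ and $\alpha=\sum_i\alpha_i$. The paths cover $Q_p$, so $h(Q)\le st\alpha$.

Apply \eqref{eq:chain} to the circuits obtained from $\widehat{\{o_i\}}$ and $\widehat C_j$ by using the chosen paths. This gives
\[
\delta_i:=1-\alpha+\alpha_i\ge0,\qquad h(C_j|Q)\le1-\alpha+\alpha_1+\alpha_2 .
\]
Put $\delta=\sum_i\delta_i$. Then $\alpha=(t-\delta)/(t-1)$, and therefore
\[
h(C_j|Q)\le\delta_1+\delta_2+\alpha-1\le\delta+\frac1{t-1}.
\]
Each $o_i$ lies in $\cl_N(Q)$. By Lemma \ref{lem:sub}(c),
\begin{align*}
h(E(N))&=h(Q)+h(E_0|Q)\\
&\le\frac{st^2+\sigma}{t-1}+\delta\Big(\sigma-\frac{st}{t-1}\Big).
\end{align*}
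The last term is not positive, since $\sigma\le s$.
\end{proof}

\begin{theorem}\label{thm:exact}
From any conventional index coding problem $\J$ one can compute an integer $c$ and a binary representation of a discrete polymatroid $\D$, with all elements of rank two, such that for every prime power $q$,
\[
\beta_q(\I_\D)=\beta_q(\J)+c,\qquad\lambda_q(\I_\D)=\lambda_q(\J)+c .
\]
Moreover $\I_\D=\I_M$, where $M$ is the one-fold free lift of a binary matroid.
\end{theorem}
\begin{proof}
It suffices to construct a loopless binary matroid $N'$ for which $\sigma(\I_1(N'))-\sigma(\J)$ is a known integer that does not depend on the regime. We then take $\D=\D_1(N')$.

Suppose that a receiver with an empty Has-set demands $j$. Then $f(j)=0$ for every $f$ that obeys $\J$. Delete $j$ from the messages and from all Has-sets, and delete the receivers that demand it. By Lemma \ref{lem:conv} the saving does not change. Repeat this as long as possible. If no message remains, then $\sigma(\J)=0$. In that case take $N'=U_{1,1}$, whose problem has saving $1$ by Theorem \ref{thm:lift}(a) and Lemma \ref{lem:R2}.

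Otherwise let $s$ messages remain, and take $t$ and $N$ from Lemma \ref{lem:exact}. By additivity,
\[
\theta\big(N^{\oplus2(t-1)}\big)=2st^2+2\sigma(\J)\le a:=2st^2+2s .
\]
Put $N'=N^{\oplus2(t-1)}\oplus U_{a,a}$. Theorem \ref{thm:lift}(b) gives
\[
\sigma(\I_1(N'))=\sigma(\J)+2st^2+s.\qedhere
\]
\end{proof}

Chen \cite[Theorem 9]{Chen} proved that, given a conventional unicast problem $\J$ and an integer $\ell$, it is undecidable whether $\beta_2(\J)<\ell$. This holds even under the promise that $\lambda_q(\J)=\ell$ for every $q$. Theorem \ref{thm:exact} preserves both the question and the promise, so we obtain the following.

\begin{corollary}\label{cor:und}
No algorithm decides whether $\beta_2(\I_\D)<\ell$, given an integer $\ell$ and a binary representation of a discrete polymatroid $\D$ with all elements of rank two. This remains true under the promise that $\lambda_q(\I_\D)=\ell$ for every $q$. The same holds for $\I_M$, where $M$ is the one-fold free lift of a given binary matroid.
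\end{corollary}

\subsection{Preserving the Saving}

Theorem \ref{thm:exact} adds a large integer to the saving. A recursive substitution avoids this, at the cost of an arbitrarily small error.

\begin{lemma}\label{lem:approx}
Let $\J$ be as in Section \ref{sec:bin}, and let $w=1-\frac1{2s}$. For each $d\ge0$ one can construct a loopless binary matroid $G_d$ such that, in every regime,
\[
\sigma(\J)-sw^d\le\theta(G_d)\le\sigma(\J).
\]
\end{lemma}
\begin{proof}
Take $N_1=N_0$. Let $P$ consist of all functionals with $p(C_j)=1$ for every $j$, and let $b$ be an extra copy of one of them. Then $\widehat C_j=(C_j\cup P)+b$. Let $G_0$ be a rooted three-element circuit. Obtain $G_{d+1}$ by substituting $G_d$ into $N_0^{P+b}$, and take $b$ as its root. Let $E_d^\circ$ be the set of non-root elements of $G_d$, and write $\sigma=\sigma(\J)$.

\textit{Upper bound.} We show by induction that, if $h$ obeys the restriction of $G_d$ to $E_d^\circ$, then $h(E_d^\circ)\le\sigma h(\Pi)$ for some path $\Pi$. For $d=0$ this holds because $E_0^\circ$ is a path and $\sigma\ge1$.

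For $G_{d+1}$, the induction hypothesis gives paths $\Pi_p\subseteq Q_p$ with $h_p(Q_p)\le\sigma h_p(\Pi_p)$. Choose $j$ by Lemma \ref{lem:sub}(c). Then $\Pi=C_j\cup\bigcup_p\Pi_p$ is a path of $G_{d+1}$, and \eqref{eq:chain} gives
\[
\sigma h(\Pi)\ge h(E_0|Q)+\sum_ph_p(Q_p)=h(E_{d+1}^\circ).
\]
The set $E_d^\circ$ spans the root, and every path lies in a circuit. Hence $\theta(G_d)\le\sigma$.

\textit{Lower bound.} Let $f$ obey $\J$, with $f(j)\le1$ for all $j$, and put $\tau=f([s])\le s$. Define $\gamma^0=\chi_{E_0^\circ}$ and
\[
\gamma^{d+1}=(1-w)f^*+\frac{w}{|P|}\sum_{p\in P}\gamma^d_p .
\]
We show by induction that $\gamma^d$ is feasible for $G_d$ and vanishes on the root. This is clear for $d=0$. In the induction step, Lemma \ref{lem:sub} shows that $\gamma^{d+1}$ obeys $G_{d+1}$. It vanishes on $b$, and it is at most $1$ on singletons and on circuits inside a set $Q_p$. On a circuit arising from a circuit $\widehat W$, its value is at most
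\[
(1-w)f^*(W)+w\,|\widehat W\cap P|/|P| .
\]
If $W$ is a union of an odd number of the $C_j$, then $\widehat W$ contains some $\widehat C_j$ and so equals it. The value is then at most $(1-w)+w=1$. If $W$ is a union of an even number of the $C_j$, then $\widehat W$ misses $P$. Every other $\widehat W$ contains exactly half of $P$. In these last two cases the value is at most $(1-w)s+w/2\le1$. This completes the induction.

The value $\tau_d$ of $\gamma^d$ on the ground set satisfies $\tau_0=1$ and $\tau_{d+1}=(1-w)\tau+w\tau_d$. So $\tau_d=\tau-w^d(\tau-1)\ge\tau-sw^d$, and Lemma \ref{lem:conv} gives the lower bound.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\J$ be a conventional problem with at least one message and with non-empty Has-sets, and let $\epsilon>0$. There is a binary representable discrete polymatroid $\D$ such that, in every regime,
\[
\sigma(\J)-\epsilon\le\sigma(\I_\D)\le\sigma(\J).
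\]
\end{theorem}
\begin{proof}
Choose $d$ and $g$ with $sw^d+s/(g+1)\le\epsilon$, and take $\D=\D_g(G_d^{\oplus g})$. Since $\theta(G_d)\le s$, the claim follows from Theorem \ref{thm:lift}(a) and Lemma \ref{lem:approx}.
\end{proof}

\section{Linear and Non-Linear Codes}
\label{sec:gap}

By Lemma \ref{lem:R2}, the linear saving of $\I_1(N)$ is at least $1$. In this section we show that it can be arbitrarily close to $1$ while the non-linear saving is arbitrarily large. We first need a conventional problem with this property. The idea of combining the Fano and non-Fano configurations is due to Dougherty \textit{et al.} \cite{DFZ}. Lemma \ref{lem:fano} is a variant of the dimension inequalities of Blasiak \textit{et al.} \cite{BKL}.

A \textit{gadget} on messages $a_1,a_2,a_3$, not necessarily distinct, has four new messages $b_1,b_2,b_3,z$. Whenever $\{i,j,j'\}=[3]$, it has the receivers
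\begin{gather*}
(b_i,\{a_j,a_{j'}\}),\qquad(b_i,\{a_i,z\}),\\
(z,\{a_i,b_i\}),\qquad(a_i,\{b_i,z\}).
\end{gather*}
An \textit{even} gadget also has the receiver $(b_3,\{b_1,b_2\})$. An \textit{odd} gadget instead also has $(z,\{b_1,b_2,b_3\})$. The assignment
\begin{equation}\label{eq:gad}
b_i=a_j+a_{j'},\qquad z=a_1+a_2+a_3
\end{equation}
obeys the even gadget in characteristic two and the odd gadget in characteristic three.

\begin{lemma}\label{lem:fano}
In the linear regime over $\F_q$, let $h$ obey a gadget whose parity differs from that of $q$. If $h\le\mu$ on each message of the gadget, then $h(\{a_1,a_2,a_3\})\le8\mu/3$.
\end{lemma}
\begin{proof}
By rational approximation of coefficients, scaling and direct sums, we may assume that the messages are linear maps on a space $\Omega$ and that $h$ is their joint rank function. All these maps vanish on the common kernel of the $a_i$, which we factor out. Then $\dim\Omega=h(\{a_1,a_2,a_3\})$. Suppose that this exceeds $8\mu/3$.

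The space $\Omega_i=\ker a_j\cap\ker a_{j'}$ has dimension greater than $2\mu/3$. The map $b_i$ vanishes on it, and so $z$ is injective on it. The three spaces $z(\Omega_i)$ lie in a space of dimension at most $\mu$, so they share a vector $v\ne0$. Choose $u_i\in\Omega_i$ with $z(u_i)=v$. Then $b_i(u_i)=0$. Also $b_i(u_j)=b_i(u_{j'})$, because $a_i$ and $z$ both vanish on $u_j-u_{j'}$.

If $q$ is even, then every $b_i$ vanishes on $u_1+u_2+u_3$, but $z$ does not. This contradicts the extra receiver of the odd gadget.

If $q$ is odd, then $b_1$ and $b_2$ vanish on $u_1+u_2-u_3$. By the extra receiver of the even gadget, so does $b_3$. This gives $2b_3(u_1)=0$. Since $a_3(u_1)=0$ as well, we get $z(u_1)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sep}
For every positive integer $L$ and every $\epsilon>0$ there is a conventional problem with non-empty Has-sets whose saving, over every finite field, is at least $L$ for all codes and at most $1+\epsilon$ for linear codes.
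\end{lemma}
\begin{proof}
Choose $d\ge1$ with $2dL(8/9)^d\le\epsilon$. Start with a set $V_0$ of $2dL$ messages. Obtain $V_{i+1}\supseteq V_i$ by adding an even gadget and an odd gadget on every triple in $V_i^3$, up to $V_d$. For each non-empty $B\subseteq V_d$ with $|B|\le2d$, add a message $v_B$, the receiver $(v_B,B)$, and the receivers $(v,\{v_B\})$ for $v\in B$.

\textit{All codes.} Let the messages of $V_0$ be independent and uniform on $\kappa$ values. Suppose that each message of $V_i$ takes at most $3^i\kappa$ values. For each new gadget, inject the ranges of its three inputs into a vector space with at most $3^{i+1}\kappa$ elements. Take this space over $\F_2$ for an even gadget and over $\F_3$ for an odd one, and use \eqref{eq:gad}. Finally let $v_B$ be the tuple of the messages in $B$.

The entropy function of these variables obeys the problem. The total entropy is $2dL\log_q\kappa$, and each message has entropy at most $2d\log_q(3^d\kappa)$. Apply Lemma \ref{lem:conv} and let $\kappa\to\infty$.

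\textit{Linear codes.} Let $h$ obey the problem and be at most $1$ on each message. We claim that for $0\le i\le d$ there is a set $B\subseteq V_d$ with $|B|\le2i$ and
\[
h(v|B)\le(8/9)^i\qquad\text{for all }v\in V_{d-i}.
\]
For $i=0$ take $B=\emptyset$. Given $B$ for some $i<d$, choose $a_1,a_2,a_3\in V_{d-i-1}$ in turn to maximize $h(a_1|B)$, $h(a_2|B+a_1)$ and $h(a_3|B+a_1+a_2)$. These maxima are non-increasing. Both gadgets on this triple lie in $V_{d-i}$. So Lemma \ref{lem:fano}, applied to $h(\cdot|B)$, bounds the sum of the maxima by $\frac83(8/9)^i$. The third is therefore at most $(8/9)^{i+1}$, and $B+a_1+a_2$ proves the claim for $i+1$.

For $i=d$ we have $h(B)\le h(v_B)\le1$. Since $V_0$ determines every message, the total value of $h$ is at most $h(B)+h(V_0|B)\le1+2dL(8/9)^d$. Lemma \ref{lem:conv} completes the proof.
\end{proof}

\begin{theorem}\label{thm:gap}
For every positive integer $L$ and every $\epsilon>0$ there is a binary representable discrete polymatroid $\D$, with all elements of rank two, such that for every prime power $q$,
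\begin{align*}
\beta_q(\I_\D)&\le m+k-L,\\
\lambda_q(\I_\D)&\ge m+k-1-\epsilon .
\end{align*}
Here $m+k$ is the number of messages. Moreover $\I_\D=\I_M$, where $M$ is the one-fold free lift of a binary matroid.
\end{theorem}
\begin{proof}
Take $\J$ from Lemma \ref{lem:sep}, with $2L+1$ in place of $L$. Take $G_d$ from Lemma \ref{lem:approx}, with $sw^d\le1$. Then $\theta(G_d)\ge2L$ when all codes are allowed, and $\theta(G_d)\le1+\epsilon$ in every linear regime. Put $\D=\D_1(G_d)$ and apply Theorem \ref{thm:lift}(a) with $g=1$.
\end{proof}

\section{Conclusion}
\label{sec:con}

For a binary matroid, the problem of Thomas and Rajan is solved optimally by a binary scalar linear code. We have shown that after one free lift, which still comes from a binary representable discrete polymatroid, these problems reproduce the linear and non-linear rates of all conventional index coding problems up to an integer. Whether linear codes are optimal is then undecidable, and linear codes can obtain an arbitrarily small fraction of the optimal saving.

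Our matroids are very large, so the reductions give no polynomial-time hardness result. It would be useful to know whether matroids of polynomial size suffice. The unbounded ratio in Theorem \ref{thm:gap} concerns savings, as the ratio of the rates is always below two by Lemma \ref{lem:R2}. The supremum of that ratio remains open. Finally, our reductions start from conventional problems, and we do not know whether they extend to all problems with coded side information.

\end{document}
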